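\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\OP}{O_{\mathbb P}}

\title{How Many Target Samples Does Mean-field Fine-tuning Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In mean-field fine-tuning, a one-hidden-layer network is fitted to a source task by KL-regularized risk minimization, the law of its hidden weights is frozen, and the output layer is refitted on a target task. We determine how many target samples this takes when the two tasks share their hidden neurons and source data are abundant. If the prior on the output weights is proportional to $e^{-|a|^p}$, the answer in input dimension $d$ is $d^{2(p-1)/p^2}$, up to logarithmic factors. The exponent is positive even for identical tasks. It is largest for the Gaussian prior, which needs $\sqrt d$ samples. We also show that $\alpha$-ERM, for every mixing weight and regularization strength, needs at least $d^{1-o(1)}$ target samples as soon as the two output layers differ.
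\end{abstract}

\section{Introduction}

The usual case for transfer learning is that features are expensive to learn and output weights are cheap. If the source and target tasks depend on the same $k$ neurons, a large source sample should identify those neurons. Only $k$ coefficients then remain, and the number of target samples should not depend on the input dimension $d$. Guarantees of this kind are known for low-dimensional representations \citep{tripuraneni} and for features produced by one gradient step \citep{damian}.

\citet{aminian} formulate transfer learning for networks in the mean-field regime, where a learning algorithm returns a measure over parameters. They study two KL-regularized algorithms. In $\alpha$-ERM, the source and target risks are mixed. In fine-tuning, the source output weights are integrated out of the source Gibbs measure, and the remaining marginal is frozen. They prove upper bounds for both algorithms, whose complexity terms have the same order in the dimension.

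Taking this marginal keeps the hidden weights but forgets which neurons the source network relied on. We ask what this costs: \emph{once the source task has been learned, how many target samples does it take to use the frozen features?}

The answer is a fractional power of $d$, which the following calculation suggests. Let the output prior be proportional to $e^{-|a|^p}$, and let $1/p+1/q=1$. Aligning a fraction $\eps$ of the neurons with the signal costs about $\eps d$ in KL divergence. These neurons need output weights of size $1/\eps$, which costs $\eps^{1-p}$. Pretraining balances the two costs, so $\eps\approx d^{-1/p}$. Fine-tuning can then fit $n$ target labels in two ways. It can find the aligned neurons again, at cost $\eps^{1-p}=d^{1/q}$, or it can memorize the labels with the other neurons, at cost $n^{p/2}$. Memorization is cheaper until $n\approx d^{2/(pq)}$.

We prove that this prediction is correct. Our contributions are the following.
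\begin{itemize}
\item For any frozen layer, we bound what fine-tuning can learn in terms of the KL divergence of that layer from its prior (Theorem~\ref{thm:general}).
\item For tasks with common hidden neurons, we prove matching lower and upper bounds on the target sample size (Theorems~\ref{thm:lower} and~\ref{thm:upper}). With prior exponents $p_s\ge p_t$ in the two stages, the threshold is $d^{2/(p_sq_t)}$. We also determine the effect of rescaling the source prior.
\item We show that $\alpha$-ERM needs at least $d^{1-o(1)}$ target samples for every nonzero target in this model other than the source itself (Theorem~\ref{thm:alpha}). Thus each of the two algorithms can beat the other by a power of $d$.
\end{itemize}

\section{Preliminaries}

\paragraph{Notation:} Let $\tau$ be the uniform law on the unit sphere $\Sp\subset\R^d$, and let $|\cdot|$ be the Euclidean norm. For functions on $\R^d$, $\|\cdot\|_r$ is the norm of $L^r(N(0,I_d))$. The operator $\Pi$ is the orthogonal projection in $L^2$ onto the complement of the affine functions, and we call $\Pi f$ the \emph{nonlinear part} of $f$. The exponents conjugate to $p,p_s,p_t$ are $q,q_s,q_t$. All limits are taken as $d\to\infty$, and ``with high probability'' means with probability tending to one. Constants $C,c>0$ may depend on quantities declared fixed, but not on $d$, the sample sizes or the regularization strengths.

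\subsection{Problem formulation}

Fix an activation $\varphi:\R\to\R$ that is Lipschitz and not affine. Write $\varphi=\sum_{j\ge0}\varphi_jH_j$ in the orthonormal Hermite basis. For a finite signed measure $\zeta$ on $\Sp$, put $F[\zeta](x)=\int\varphi(w\cdot x)\zeta(\rd w)$. Since $\E[H_i(w\cdot x)H_j(w'\cdot x)]=\mathbf 1_{i=j}(w\cdot w')^j$,
\begin{equation}\label{eq:hermite}
\|F[\zeta]\|_2^2=\sum_{j\ge0}\varphi_j^2\iint(w\cdot w')^j\zeta(\rd w)\zeta(\rd w')
=\sum_{j\ge0}\varphi_j^2\Big\|\int w^{\otimes j}\zeta(\rd w)\Big\|_F^2 .
\end{equation}
The terms with $j\ge2$ sum to $\|\Pi F[\zeta]\|_2^2$.

\paragraph{Networks and risks:} A network is a probability measure $m$ on $\R\times\Sp$. Its output and its risk under a data measure $\nu$ are
\[
f_m(x)=\E_{(a,w)\sim m}[a\varphi(w\cdot x)],\qquad
\mathrm R(m,\nu)=\int(y-f_m(x))^2\nu(\rd x,\rd y).
\]
The \emph{hidden law} $\mu$ of $m$ is its $w$-marginal, and its \emph{readout} is $A(w)=\E_m[a\mid w]$. Thus $f_m=F[A\mu]$.

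\begin{assumption}[Common hidden neurons]\label{ass:tasks}
The unit vectors $u_1,\dots,u_k\in\R^d$ have a fixed invertible Gram matrix. The vectors $b^s\in(\R\setminus\{0\})^k$ and $b^t\in\R^k\setminus\{0\}$ are fixed, and
\[
f^s(x)=\sum_{l=1}^kb^s_l\varphi(u_l\cdot x),\qquad f^t(x)=\sum_{l=1}^kb^t_l\varphi(u_l\cdot x).
\]
We observe $n_s$ samples $(x,f^s(x)+\xi)$ and $n_t$ samples $(x,f^t(x)+\xi)$. All inputs $x\sim N(0,I_d)$ and noises $\xi\sim N(0,\sigma_\xi^2)$ are independent, and $\sigma_\xi\ge0$ is fixed.
\end{assumption}

The empirical measures are $\nu^s_{n_s}$ and $\nu^t_{n_t}$. We allow $n_s=\infty$, meaning that $\nu^s_{n_s}$ is the population measure. The excess risk of $m$ on the target task is $\|f_m-f^t\|_2^2$; its expectation is the weak transfer excess risk of \citet{aminian}. By \eqref{eq:hermite} and the Schur product theorem, for each fixed $b\neq0$ the nonlinear part of $\sum_lb_l\varphi(u_l\cdot x)$ has a positive norm that does not depend on $d$.

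\paragraph{Transfer learning algorithms:} Fix $1<p_t\le p_s<\infty$. The priors are
\[
\pi_s(\rd a)\propto e^{-|a/a_0|^{p_s}}\rd a,\qquad \pi_t(\rd a)\propto e^{-|a|^{p_t}}\rd a,\qquad\gamma=\pi_s\otimes\tau .
\]
The main case is $a_0=1$, but we allow any scale $a_0\in[d^{-1/p_s},1]$. The positive parameters $\lambda,\lambda_s,\lambda_t$ below correspond to $\sigma^2/(2\beta^2)$ in \citet{aminian}.

\textbf{$\alpha$-ERM:} For $\alpha\in[0,1]$, let $\hat f_{\alpha,\lambda}$ be the output of the minimizer of
\begin{equation}\label{eq:alpha}
\alpha\mathrm R(m,\nu^t_{n_t})+(1-\alpha)\mathrm R(m,\nu^s_{n_s})+\lambda\KL(m\|\gamma).
\end{equation}

\textbf{Fine-tuning:} Let $\hat m^s$ minimize $\mathrm R(m,\nu^s_{n_s})+\lambda_s\KL(m\|\gamma)$. Denote its output by $\hat f^s$ and its hidden law by $\hat\mu$. Then take $\mu=\hat\mu$ and minimize
\begin{equation}\label{eq:ft}
\mathrm R(m,\nu^t_{n_t})+\lambda_t\KL(m\|\pi_t\otimes\mu)\qquad\text{over all $m$ with hidden law $\mu$}.
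\end{equation}
The output of the minimizer is $\hat f^t_{\lambda_t}$. For $p_t=2$, this is ridge regression on the frozen features.

Each of these problems has a unique minimizer. Indeed, the KL divergence is strictly convex and has weakly compact sublevel sets. On these sets $a$ is uniformly integrable (Lemma~\ref{lem:readout}), so the convex risks are lower semicontinuous.

\begin{remark}[One output weight per neuron]
In \eqref{eq:ft}, the law of $a$ may depend on $w$. This is the infinite-width form of the fine-tuning diagram in \citet{aminian}, where every frozen neuron gets its own output weight. Their formulas use a product measure instead, with output $\E[a]\,F[\hat\mu]$. That version can only rescale a single function. For odd $\varphi$ it returns zero: the source objective is invariant under $(a,w)\mapsto(-a,-w)$, so $\hat\mu$ is symmetric. We therefore study \eqref{eq:ft}.
\end{remark}

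\subsection{Related works}

\paragraph{Mean-field feature learning:} KL-regularized minimizers are the equilibria of mean-field Langevin dynamics \citep{hu}. \citet{takakura} show that the learned hidden law has constant alignment with a single-index signal when the output layer has weight decay of order $d\log d$. \citet{shang} prove concentration near the hidden indices at low temperature, with bounded output weights. These works concern a single task. For Bayesian networks of width $N$ with Gaussian priors, \citet{rubin} predict by a scaling argument, and observe numerically, that about $\sqrt{N/d}$ neurons specialize. The balance that determines $\eps$ above is the mean-field counterpart of theirs.

\paragraph{Transfer learning:} \citet{ingrosso} and \citet{lauditi} study transfer in wide networks by methods of statistical physics. \citet{boursier} analyze the learning of a new neuron from an idealized pretrained network. \citet{liu} identify overfitting of the target sample as a reason why joint training can fail. The same mechanism drives Theorem~\ref{thm:alpha}.

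\paragraph{Memorization:} It is well known that many weak features can absorb the labels and act as an additional ridge penalty \citep{bartlett,ghorbani}. \citet{celentano} study interpolation with $L^p$ readouts through duality and small-ball conditions. We use these ideas for a learned hidden law, about which only an entropy bound is available.

\section{Limits of Fine-tuning Via Entropy}\label{sec:general}

In this section $\mu$ is any deterministic hidden law with $\KL(\mu\|\tau)\le\eta d$. We first show that a nonlinear output requires a large readout. The proofs are in Appendix~\ref{app:general}.

\begin{lemma}\label{lem:nonlinear}
For each fixed $p>1$ there is $r\in(2,4]$ such that, whenever $\eta\ge d^{-1/p}$,
\[
\|\Pi F[A\mu]\|_r\le C\eta^{1/q}\|A\|_{L^p(\mu)}\qquad\text{for all }A\in L^p(\mu).
\]
\end{lemma}

On the other hand, $n$ labels of size one can be memorized with a readout of size $\sqrt n$.

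\begin{lemma}\label{lem:interp}
Let $\eta\le1/50$ and $n\le\sqrt d$, and let $x_1,\dots,x_n$ be i.i.d.\ $N(0,I_d)$. With probability at least $1-2ne^{-1/(32\eta)}-Ce^{-cd}$, for every $\mathbf y\in\R^n$ there is $A$ with $\|A\|_{L^\infty(\mu)}\le C|\mathbf y|$ and $F[A\mu](x_i)=y_i$ for all $i$.
\end{lemma}

\begin{theorem}[Any frozen layer]\label{thm:general}
Let $d^{-1/p_t}\le\eta\le1/50$ and $n_t\le\sqrt d$. With probability at least $1-2n_te^{-1/(32\eta)}-Ce^{-cd}$ over the target inputs, the solution of \eqref{eq:ft} satisfies
\[
\|\Pi\hat f^t_{\lambda_t}\|_2\le C\eta^{1/q_t}(1+|\mathbf y|)
\]
simultaneously for all label vectors $\mathbf y\in\R^{n_t}$ and all $\lambda_t>0$.
\end{theorem}

\begin{remark}
Typically $|\mathbf y|\asymp\sqrt{n_t}$. Then no nonlinear component is learned while $n_t\ll\eta^{-2/q_t}$, regardless of how $\mu$ was obtained or how $\lambda_t$ is tuned.
\end{remark}

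\section{KL-regularized Transfer Learning}\label{sec:kl}

We now apply these estimates to the two algorithms; the proofs are in Appendix~\ref{app:kl}. Define
\begin{equation}\label{eq:scales}
\eps=\frac1{a_0d^{1/p_s}}\in[d^{-1/p_s},1],\qquad N_*=\eps^{-2/q_t}.
\end{equation}

\subsection{\texorpdfstring{$\alpha$}{alpha}-ERM}

\begin{theorem}[Lower bound for $\alpha$-ERM]\label{thm:alpha}
Let Assumption~\ref{ass:tasks} hold with $b^t\ne b^s$ and $n_s=\infty$. Suppose $\eps(\log d)^{q_s}\to0$, as is the case for $a_0=1$. There is $c>0$ such that, if $n_t\le d/(\log d)^{q_s+2}$, then with high probability
\[
\inf_{\alpha\in[0,1],\ \lambda>0}\|\hat f_{\alpha,\lambda}-f^t\|_2\ge c .
\]
\end{theorem}

\begin{remark}
At $\alpha=1$ the source plays no role. The theorem therefore also bounds supervised learning on the target sample, for every $b^t\neq0$.
\end{remark}

\subsection{Fine-tuning}

We assume that the source sample is large, and that the regularization keeps the source network from fitting the noise.

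\begin{assumption}\label{ass:source}
We have $n_s\ge d^2$. For a fixed $c_0>0$, either $\lambda_s\ge c_0\sigma_\xi\sqrt{d/n_s}$, or $p_s>2$ and $\lambda_s\ge c_0\sigma_\xi/\sqrt{n_s}$.
\end{assumption}

The second alternative covers the choice $\lambda_s\asymp n_s^{-1/2}$ of \citet{aminian}. Set
\[
\kappa=\lambda_s\eps d,\qquad L=\log(e+1/\kappa).
\]
If $\lambda_s\ge d^{-O(1)}$, then $L=O(\log d)$. Let $P_U$ be the orthogonal projection onto the span of $u_1,\dots,u_k$.

\begin{proposition}[The pretrained layer]\label{prop:source}
Under Assumptions~\ref{ass:tasks} and~\ref{ass:source}, $\KL(\hat m^s\|\gamma)=\OP(\eps dL)$. If also $\kappa\to0$ and $L=d^{o(1)}$, then with high probability
\[
\|\hat f^s-f^s\|_2\le\frac1L,\qquad c\,\eps L^{-2q_s/p_s}\le\int|P_Uw|^2\hat\mu(\rd w)\le C\eps L^2 .
\]
\end{proposition}

For $a_0=1$, the source task is therefore learned although the mean squared overlap of a neuron with the signal is only $d^{-1/p_s+o(1)}$.

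\begin{theorem}[Lower bound for fine-tuning]\label{thm:lower}
Let Assumptions~\ref{ass:tasks} and~\ref{ass:source} hold. If $n_tL^2/N_*\to0$, then $\sup_{\lambda_t>0}\|\Pi\hat f^t_{\lambda_t}\|_2\to0$ in probability. In particular,
\[
\inf_{\lambda_t>0}\|\hat f^t_{\lambda_t}-f^t\|_2^2\ge\|\Pi f^t\|_2^2-o_{\mathbb P}(1).
\]
\end{theorem}

For the converse with an arbitrary $b^t$, we use a condition on the activation that is verified in Section~\ref{sec:app}.

\begin{assumption}\label{ass:hermite}
There is a constant $C_\varphi$ such that $|\varphi_j|\le C_\varphi|\varphi_{j+2}|$ for all $j\ge0$.
\end{assumption}

\begin{theorem}[Upper bound for fine-tuning]\label{thm:upper}
Let Assumptions~\ref{ass:tasks} and~\ref{ass:source} hold, with $\kappa\to0$ and $L=d^{o(1)}$. Suppose that either (a) Assumption~\ref{ass:hermite} holds, or (b) $b^t$ is a multiple of $b^s$ and $p_t=p_s$. There is $C_0$, depending only on $p_t$, such that if
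\[
n_t\ge N_*L^{C_0}\qquad\text{and}\qquad\lambda_t=L^{-1}\big(N_*^{1/2}L^2\big)^{-p_t},
\]
then $\|\hat f^t_{\lambda_t}-f^t\|_2\to0$ in probability.
\end{theorem}

\begin{remark}[Logarithmic factors]
If $\sigma_\xi=0$ or $n_s\ge d^4$, then Assumption~\ref{ass:source} lets $\kappa$ tend to zero arbitrarily slowly. The factors of $L$ separating Theorems~\ref{thm:lower} and~\ref{thm:upper} then diverge arbitrarily slowly. In particular, $n_t/N_*\to\infty$ suffices for a suitable $\lambda_s$.
\end{remark}

\subsection{Discussion}

\textbf{The two algorithms:} Table~\ref{tab} summarizes the results. For identical tasks, $\alpha$-ERM with $\alpha=0$ needs no target data, by Proposition~\ref{prop:source}. Any fixed change in the output layer raises its requirement to at least $d^{1-o(1)}$. Fine-tuning pays the same intermediate price in both cases.

\begin{table}[htb]
\centering
\caption{Target samples needed for vanishing excess risk, up to logarithmic factors. Here $a_0=1$, $p_s=p_t=p$, $n_s=\infty$, $\lambda_s\ge d^{-O(1)}$, and Assumption~\ref{ass:hermite} holds.}\label{tab}
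\medskip
\begin{tabular}{lccc}
\toprule
&\textbf{Supervised learning}&\textbf{$\alpha$-ERM}&\textbf{Fine-tuning}\\
\midrule
$b^t=b^s$&at least $d$&$0$&$d^{2(p-1)/p^2}$\\
$b^t\ne b^s$&at least $d$&at least $d$&$d^{2(p-1)/p^2}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{The priors:} The threshold $N_*=(a_0d^{1/p_s})^{2/q_t}$ depends on the prior of the source output weights, although those weights are discarded. The formula gives three ways to lower it. A large $p_s$ or a small $a_0$ makes the source network use more of its neurons. A value of $p_t$ near one makes it cheap for the target network to select a few of them.

\textbf{Comparison to previous works:} The bounds of \citet{aminian} describe rates in $n_s$ and $n_t$, and come with no lower bounds. The weight decay of \citet{takakura} corresponds, up to a logarithm, to $p_s=2$ and $a_0=d^{-1/2}$. At this endpoint $N_*=1$, in line with their constant alignment and with the dimension-free guarantee of \citet{damian} for a different algorithm. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that dimension-free transfer fails for priors of order one, and give the exact exponent at every scale in between. To our knowledge, these are the first matching bounds in $d$ for fine-tuning a mean-field Gibbs measure.

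\section{Application}\label{sec:app}

\begin{lemma}\label{lem:act}
The activations $\tanh$, $\operatorname{erf}$ and $|\cdot|$ satisfy Assumption~\ref{ass:hermite}.
\end{lemma}

\begin{corollary}\label{cor}
Let Assumption~\ref{ass:tasks} hold with one of these activations. Take $a_0=1$, $p_s=p_t=p$, $d^4\le n_s\le d^{O(1)}$, $\lambda_s=\sqrt{d/n_s}$ and $n_t=\lceil d^\theta\rceil$ for a fixed $\theta\ge0$.
\begin{enumerate}
\item[(i)] If $\theta<2(p-1)/p^2$, the excess risk of fine-tuning is at least $\|\Pi f^t\|_2^2-o_{\mathbb P}(1)$, uniformly in $\lambda_t$.
\item[(ii)] If $\theta>2(p-1)/p^2$, it tends to zero in probability for a suitable $\lambda_t$.
\end{enumerate}
When $b^t$ is a multiple of $b^s$, the same holds for ReLU and for every other non-affine Lipschitz activation.
\end{corollary}

For example, pretrain a mean-field ReLU network with a Gaussian output prior on data from a single ReLU neuron. Ridge regression on its frozen layer then needs $d^{1/2+o(1)}$ samples to learn that same neuron again. Proofs for this section are in Appendix~\ref{app:app}.

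\section{Conclusions and Future Works}

With an output prior of order one, KL-regularized pretraining stores the signal in a vanishing fraction of the neurons. The remaining neurons memorize small target samples, and this competition determines the sample complexity of fine-tuning.

Our results concern exact minimizers at infinite width with Gaussian inputs, and the upper bound holds in probability. We leave open the range $p_t>p_s$, the upper bound for ReLU with an arbitrary $b^t$, and the exact exponent for $\alpha$-ERM.

\appendix

\section{Technical Preliminaries}

For a sample of size $n$, write $\|f\|_{(n)}^2=n^{-1}\sum_if(x_i)^2$ and $\langle\xi,f\rangle_{(n)}=n^{-1}\sum_i\xi_if(x_i)$, and let $X$ be the $n\times d$ matrix with rows $x_i$. We abbreviate $K(m)=\KL(m\|\gamma)$.

We use the Riesz--Thorin theorem, Gaussian concentration, symmetrization, contraction, and standard estimates on nets and Gaussian matrices \citep{lt,vershynin}. In particular, let the $e_i$ be independent Rademacher or standard Gaussian variables. Contraction applied to $\varphi-\varphi(0)$, together with $\E|\sum_ie_ix_i|\le\sqrt{nd}$, gives
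\begin{equation}\label{eq:rad}
\E\sup_{w\in\Sp}\Big|\frac1n\sum_ie_i\varphi(w\cdot x_i)\Big|\le C\sqrt{d/n}.
\end{equation}
We also use the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\int g\,\rd\rho\le\KL(\rho\|\rho')+\log\int e^g\,\rd\rho',
\end{equation}
and the chain rule $K(m)=\KL(\mu\|\tau)+\KL(m\|\pi_s\otimes\mu)$, where $\mu$ is the hidden law of $m$.

\begin{lemma}\label{lem:readout}
Let $\pi(\rd a)\propto e^{-|a/a_1|^p}\rd a$ with $a_1>0$ and a fixed $p>1$.
\begin{enumerate}
\item[(i)] If $m$ has hidden law $\mu$ and readout $A$, then $\|A\|^p_{L^p(\mu)}\le\E_m|a|^p\le2a_1^p(1+\KL(m\|\pi\otimes\mu))$.
\item[(ii)] The translate $\pi^b$ of $\pi$ with mean $b$ satisfies $\KL(\pi^b\|\pi)\le C(1+|b/a_1|^p)$. Hence every $A\in L^p(\mu)$ is the readout of some $m$ with hidden law $\mu$ and $\KL(m\|\pi\otimes\mu)\le C(1+\|A/a_1\|^p_{L^p(\mu)})$.
\end{enumerate}
\end{lemma}
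\begin{proof}
For (i), use Jensen's inequality and \eqref{eq:dv} with $g=|a/a_1|^p/2$, for which $\E_\pi e^g=2^{1/p}$. For (ii), $\KL(\pi^b\|\pi)=a_1^{-p}\E_\pi(|a+b|^p-|a|^p)$. Take $m=\pi^{A(w)}(\rd a)\mu(\rd w)$.
\end{proof}

Since $a_0(\eps d)^{1/p_s}=\eps^{-1/q_s}$ and $\eps d\ge1$, part (i) and the chain rule give, for $M\ge1$,
\begin{equation}\label{eq:budget}
K(m)\le M\eps d\quad\Longrightarrow\quad\KL(\mu\|\tau)\le M\eps d\ \text{ and }\ \|A\|_{L^{p_s}(\mu)}\le CM^{1/p_s}\eps^{-1/q_s}.
\end{equation}

\begin{lemma}\label{lem:mix}
Let $\rho_l$ be finitely many probability measures on $\Sp$, let $b_l\in\R$, and let $\omega_l>0$ satisfy $\sum_l\omega_l\le1$. There is a network $m$ with $f_m=\sum_lb_lF[\rho_l]$ and
\[
K(m)\le C\sum_l\omega_l\Big(1+\KL(\rho_l\|\tau)+d\,|b_l\eps/\omega_l|^{p_s}\Big).
\]
\end{lemma}
\begin{proof}
Take $m=(1-\sum_l\omega_l)\gamma+\sum_l\omega_l\,\pi_s^{b_l/\omega_l}\otimes\rho_l$. Use convexity of $K$, Lemma~\ref{lem:readout}(ii) and $a_0^{-p_s}=\eps^{p_s}d$.
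\end{proof}

For $\varrho\in(0,1]$, let $\rho_l$ be the uniform law on the cap $\{w\in\Sp:|w-u_l|\le\varrho\}$. At most $(3/\varrho)^d$ caps of this radius are needed to cover $\Sp$, so $\KL(\rho_l\|\tau)\le d\log(3/\varrho)$. Lemma~\ref{lem:mix} with $b_l=b_l^s$ and $\omega_l=\eps/(2k)$ gives a network $m_\varrho$ whose output $f_\varrho$ satisfies
\begin{equation}\label{eq:caps}
K(m_\varrho)\le C\eps d\log(3/\varrho),\qquad\|f_\varrho-f^s\|_2\le C\varrho,\qquad\|f_\varrho-f^s\|_{(n)}\le C\varrho\,\frac{\|X\|_{\rm op}}{\sqrt n}.
\end{equation}

\begin{lemma}\label{lem:cov}
Let $\KL(\mu\|\tau)\le\eta d$ and $\Sigma=\int ww^\top\mu(\rd w)$. Every orthogonal projection $P$ of rank $j$ satisfies $\Tr(P\Sigma)\le4\eta+2j/d$. If $P$ is the spectral projection of $\Sigma$ onto the eigenvalues larger than $4/d$, then $\Tr(P\Sigma)\le8\eta$. Consequently $\|\Sigma\|_{\rm op}\le8\eta+4/d$ and $\|\Sigma\|_F\le8\eta+2/\sqrt d$.
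\end{lemma}
\begin{proof}
Write $g\sim N(0,I_d)$ as $|g|w$, where $w\sim\tau$ is independent of $|g|$. By Jensen's inequality, $\E e^{d|Pw|^2/4}\le\E e^{|Pg|^2/4}=2^{j/2}$. The first claim follows from \eqref{eq:dv}. For the spectral projection, $2j/d\le\Tr(P\Sigma)/2$, which gives the second claim. The norm bounds follow by splitting $\Sigma=P\Sigma+(I-P)\Sigma$.
\end{proof}

The next lemma is a standard truncation argument, in the spirit of \citet{mendelson}.

\begin{lemma}\label{lem:iso}
Fix $r\in(2,4]$. Let $V\ge1$, and let $\mathcal H\subset L^2$ satisfy $\|\Pi h\|_r\le V$ for all $h\in\mathcal H$. Put $\mathfrak R=\E\sup_{h\in\mathcal H}|n^{-1}\sum_ie_ih(x_i)|$ with Rademacher $e_i$. For $\delta\in(0,1]$, with probability at least $1-C(V/\delta)^{C_r}\mathfrak R$, every $h\in\mathcal H$ with $\|h\|_{(n)}\le\delta/2$ has $\|h\|_2<\delta$. The exponent $C_r$ depends only on $r$.
\end{lemma}
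\begin{proof}
Replacing $\mathcal H$ by $\{th:t\in[0,1],h\in\mathcal H\}$ changes neither $V$ nor $\mathfrak R$. It then suffices to exclude functions with $\|h\|_2=\delta$ and $\|h\|_{(n)}\le\delta/2$. The affine part of such an $h$ has $L^r$ norm at most $C\delta$, so $\|h\|_r\le CV$. For $T=(2(CV)^r/\delta^2)^{1/(r-2)}$,
\[
\E\min(h^2,T^2)\ge\delta^2-(CV)^rT^{2-r}=\delta^2/2 .
\]
The empirical mean of $\min(h^2,T^2)$ is at most $\delta^2/4$. Since $t\mapsto\min(t^2,T^2)$ is $2T$-Lipschitz, symmetrization and contraction bound the expected supremum over $\mathcal H$ of the difference between the two means by $8T\mathfrak R$. By Markov's inequality, such an $h$ exists with probability at most $32T\mathfrak R/\delta^2$.
\end{proof}

\section{Proofs and details from Section~\ref{sec:general}}\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lem:nonlinear}]
Let $SA=\Pi F[A\mu]=\int A(w)\tilde\varphi(w\cdot x)\mu(\rd w)$, where $\tilde\varphi(t)=\varphi(t)-\varphi_0-\varphi_1t$. We allow complex $A$. Minkowski's inequality gives
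\begin{equation}\label{eq:end1}
\|SA\|_4\le C\|A\|_{L^1(\mu)}.
\end{equation}
Since $|w\cdot w'|^j\le(w\cdot w')^2$ for $j\ge2$, the Hermite expansion gives
\[
\|SA\|_2^2\le C\iint|A(w)||A(w')|(w\cdot w')^2\mu(\rd w)\mu(\rd w').
\]
Bound $|A(w)||A(w')|$ either by $\|A\|_{L^\infty(\mu)}^2$ or by $(|A(w)|^2+|A(w')|^2)/2$. This yields
\begin{equation}\label{eq:end2}
\|SA\|_2\le C\|\Sigma\|_F\|A\|_{L^\infty(\mu)},\qquad\|SA\|_2\le C\|\Sigma\|_{\rm op}^{1/2}\|A\|_{L^2(\mu)}.
\end{equation}
If $p\ge2$, then $\eta\ge d^{-1/2}$, so $\|\Sigma\|_F\le10\eta$ by Lemma~\ref{lem:cov}. Interpolate \eqref{eq:end1} with the first bound in \eqref{eq:end2}, giving the latter weight $\vartheta=1/q$. If $p<2$, use $\|\Sigma\|_{\rm op}\le12\eta$ and interpolate with the second bound, with weight $\vartheta=2/q$. In both cases Riesz--Thorin gives $\|S\|_{L^p(\mu)\to L^r}\le C\eta^{1/q}$, where $1/r=(1-\vartheta)/4+\vartheta/2<1/2$.
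\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
For $v\in\R^n$, define the seminorm $\Psi(v)=\int|\sum_iv_i\varphi(w\cdot x_i)|\,\mu(\rd w)$. It is the support function of the compact convex set
\[
\big\{(F[A\mu](x_i))_{i\le n}:\|A\|_{L^\infty(\mu)}\le1\big\}.
\]
It therefore suffices to prove that $\Psi(v)\ge c$ for all unit vectors $v$.

\emph{Step 1: conditioning.} Let $P$ be the spectral projection of Lemma~\ref{lem:cov}, and let $Q=I-P$. Since $\Tr(P\Sigma)\le8\eta$, diagonalizing and applying Jensen's inequality gives $\E\exp(x_i^\top P\Sigma x_i/(32\eta))\le\sqrt2$. Hence the event
\[
\Omega=\Big\{\int(Pw\cdot x_i)^2\mu(\rd w)\le1\text{ for all }i\Big\}
\]
has probability at least $1-2ne^{-1/(32\eta)}$. It depends only on $(Px_i)_i$. We condition on these vectors and assume $\Omega$.

\emph{Step 2: the conditional mean.} Fix a unit vector $v$. For each $w$, the variable $Z_w=\sum_iv_i\varphi(w\cdot x_i)$ has the law of $\sum_iv_i\varphi(Pw\cdot x_i+|Qw|g_i)$, with $g_i$ i.i.d.\ $N(0,1)$. Since $\varphi$ is Lipschitz and not constant, compactness gives $c_1>0$ such that $\operatorname{Var}\varphi(t+t'g_1)\ge c_1$ for $|t|\le2$ and $t'\in[1/2,1]$. For each $i$, Markov's inequality gives
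\[
\mu(|Pw\cdot x_i|>2)\le1/4,\qquad\mu(|Qw|<1/2)\le32\eta/3\le1/4 .
\]
Thus $\int\operatorname{Var}(Z_w)\mu(\rd w)\ge c_1/2$.

Put $\bar Z_w=Z_w-\E Z_w$. It is a $C$-Lipschitz function of $(g_i)_i$, so $\E\bar Z_w^4\le C$. H\"older's inequality $\E\bar Z_w^2\le(\E|\bar Z_w|)^{2/3}(\E\bar Z_w^4)^{1/3}$ then gives
\[
2\E|Z_w|\ge\E|\bar Z_w|\ge c\operatorname{Var}(Z_w)^{3/2}.
\]
Integrating in $w$ and using Jensen's inequality, we obtain $\E\Psi(v)\ge c_2>0$.

\emph{Step 3: concentration.} Change each $x_i$ by a vector $h_i$ in the range of $Q$. Then $\Psi(v)$ changes by at most
\[
C\sum_i|v_i|(h_i^\top\Sigma h_i)^{1/2}\le Cd^{-1/2}\Big(\sum_i|h_i|^2\Big)^{1/2}.
\]
By Gaussian concentration, $\Psi(v)<c_2/2$ has conditional probability at most $e^{-cd}$.

\emph{Step 4: all directions.} Except with probability $ne^{-cd}$, we have $|Qx_i|^2\le2d$ for all $i$. Then $x_i^\top\Sigma x_i\le9$, and so $\Psi(v')\le C_1\sqrt n|v'|$ for all $v'\in\R^n$. The unit sphere of $\R^n$ has a net of mesh $c_2/(4C_1\sqrt n)$ with at most $(C\sqrt n)^n=e^{o(d)}$ points. A union bound over the net shows that $\Psi\ge c_2/4$ on the whole sphere, except with probability $Ce^{-cd}$.
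\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Work on the event of Lemma~\ref{lem:interp}. By Lemma~\ref{lem:readout}(ii), some $m$ with hidden law $\mu$ has zero empirical risk and $\KL(m\|\pi_t\otimes\mu)\le C(1+|\mathbf y|^{p_t})$. For every $\lambda_t>0$, the minimizer of \eqref{eq:ft} obeys the same KL bound. By Lemma~\ref{lem:readout}(i), its readout has $L^{p_t}(\mu)$ norm at most $C(1+|\mathbf y|)$. Apply Lemma~\ref{lem:nonlinear}.
\end{proof}

\section{Proofs and details from Section~\ref{sec:kl}}\label{app:kl}

\subsection{\texorpdfstring{$\alpha$}{alpha}-ERM}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
Write $p=p_s$, $q=q_s$, $n=n_t$ and $M=\log d$. Let $D=\|f^t-f^s\|_2$, which is a positive constant.

\emph{Step 1: a network that fits the source and memorizes the target.} We construct, with high probability, a network $m'$ such that
\begin{equation}\label{eq:comp}
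\mathrm R(m',\nu^t_{n})=0,\qquad\|f_{m'}-f^s\|_2\le D/2,\qquad K(m')\le C_1\eps d .
\end{equation}
Fix a constant $\varrho$ for which $\|f_\varrho-f^s\|_2\le D/4$ in \eqref{eq:caps}. The target residuals $\tilde y_i=y_i-f_\varrho(x_i)$ have bounded sub-Gaussian norm. With high probability, $\max_i|\tilde y_i|\le M$ and all singular values of $X$ lie in $[\sqrt d/2,2\sqrt d]$. We assume both.

Under $\tau$, the projection $v$ of $w$ onto the row space of $X$ has density
\[
\frac{\Gamma(d/2)}{\pi^{n/2}\,\Gamma((d-n)/2)}(1-|v|^2)^{(d-n-2)/2},
\]
and the prefactor is at least $(cd)^{n/2}$. Given $v$, the vector $w-v$ is uniform on a sphere in $\ker X$. The vector $z=Xw=Xv$ determines $v$, and $|v|^2\le4|z|^2/d$. The Jacobian of $v\mapsto z$ is at most $(2\sqrt d)^n$. Hence, for any fixed bounded set $I\subset\R$ and large $d$, the density of $z$ is at least $e^{-Cn}$ on $I^n$.

Choose bounded intervals $I_0,I_1$ such that the average of $\varphi$ on $I_1$ exceeds its average on $I_0$ by some $\Delta>0$. Define laws $\rho_\pm$ on $\Sp$ as follows. Draw the $z_i$ independently, uniformly from $I_1$ with probability $(1\pm\tilde y_i/M)/2$ and uniformly from $I_0$ otherwise. Then draw $w$ from $\tau$ conditioned on $Xw=z$. The new density of $z$ is at most $C^n$. Therefore
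\[
\KL(\rho_\pm\|\tau)\le Cn,\qquad\frac M\Delta\big(F[\rho_+]-F[\rho_-]\big)(x_i)=\tilde y_i .
\]
Independent draws $w,w'$ from either one of these laws satisfy $\E|w\cdot w'|\le Cn/d+(d-n)^{-1/2}$. By \eqref{eq:hermite},
\[
M^2\|F[\rho_\pm]-\varphi_0\|_2^2\le CM^2(n/d+d^{-1/2})\to0 .
\]

Apply Lemma~\ref{lem:mix} to the $k$ caps that define $m_\varrho$ together with $\rho_\pm$. Give the latter coefficients $\pm M/\Delta$ and weights $M^q\eps$. The total weight is at most one for large $d$. The two new terms add at most
\[
CM^q\eps\,(n+dM^{p-pq})\le C\eps d
\]
to the bound on $K$, because $p+q=pq$ and $M^qn\le d$. This proves \eqref{eq:comp}.

\emph{Step 2: a dichotomy.} Let $m$ minimize \eqref{eq:alpha} for some $\alpha$ and $\lambda$. Comparison with $m'$ gives
\[
(1-\alpha)\|f_m-f^s\|_2^2+\lambda K(m)\le(1-\alpha)D^2/4+\lambda C_1\eps d .
\]
Hence either $\|f_m-f^s\|_2\le D/2$ or $K(m)\le C_1\eps d$. In the first case $\|f_m-f^t\|_2\ge D/2$.

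\emph{Step 3: the second case.} Let $\mu$ and $A$ be the hidden law and readout of $m$. Choose $l$ with $b^t_l\ne0$, and put $u=u_l$. Under $\tau$, the density of $u\cdot w$ is proportional to $(1-t^2)^{(d-3)/2}$, so $\int(1-(u\cdot w)^2)^{-d/4}\rd\tau\to\sqrt2$. By \eqref{eq:dv} and \eqref{eq:budget},
\[
\int-\log(1-(u\cdot w)^2)\,\mu(\rd w)\le C\eps .
\]
The numbers $\delta_j=\sup_{0<t<1}t^j/(-\log(1-t^2))$, for $j\ge2$, tend to zero as $j\to\infty$. H\"older's inequality and \eqref{eq:budget} give
\[
\Big|\int A(w)(u\cdot w)^j\mu(\rd w)\Big|\le C\eps^{-1/q}(\delta_j\eps)^{1/q}=C\delta_j^{1/q}.
\]
On the other hand, $\sum_ib_i^t(u\cdot u_i)^j\to b_l^t$ as $j\to\infty$. A non-affine Lipschitz function is not a polynomial, so infinitely many $\varphi_j$ are nonzero. We can therefore fix $j$, independently of $d$, with $\varphi_j\ne0$ and
\[
\|f_m-f^t\|_2\ge\big|\E[(f_m-f^t)(x)H_j(u\cdot x)]\big|
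=|\varphi_j|\Big|\int A(w)(u\cdot w)^j\rd\mu-\sum_ib^t_i(u\cdot u_i)^j\Big|\ge\frac{|\varphi_jb_l^t|}2 .
\]
The event in Step 1 does not depend on $\alpha$ or $\lambda$, so the bound is uniform in both.
\end{proof}

\subsection{Fine-tuning}

For either sample, put $\Xi(w)=n^{-1}\sum_i\xi_i\varphi(w\cdot x_i)$. Then $\langle\xi,F[A\mu]\rangle_{(n)}=\int A\,\Xi\,\rd\mu$.

\begin{proof}[Proof of Proposition~\ref{prop:source}]
Write $p=p_s$, $q=q_s$, $n=n_s$ and $\lambda=\lambda_s$. If $n=\infty$, read $\|\cdot\|_{(n)}$ as $\|\cdot\|_2$ and drop the noise terms. Otherwise $\|X\|_{\rm op}\le3\sqrt n$ with high probability, and we assume this.

\emph{Step 1: noise.} We claim that, for some $\vartheta<1$ and uniformly in $m$,
\begin{equation}\label{eq:noise}
|\langle\xi,f_m\rangle_{(n)}|\le\OP(\lambda)\,(1+K(m))^\vartheta .
\end{equation}
By Lemma~\ref{lem:readout}(i) and $a_0\le1$, we have $\|A\|_{L^p(\mu)}\le C(1+K(m))^{1/p}$. Under the first alternative of Assumption~\ref{ass:source}, \eqref{eq:rad} gives $\sup_w|\Xi(w)|=\OP(\lambda)$, so we can take $\vartheta=1/p$.

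Under the second alternative, given $X$, each $\Xi(w)$ is a centered Gaussian variable with variance at most $C\sigma_\xi^2/n\le C\lambda^2$. Hence $\int e^{c\,\Xi^2/\lambda^2}\rd\tau=\OP(1)$. By \eqref{eq:dv}, $\|\Xi\|_{L^2(\mu)}\le\OP(\lambda)(1+K(m))^{1/2}$ uniformly in $m$. Cauchy--Schwarz gives \eqref{eq:noise} with $\vartheta=1/p+1/2<1$.

\emph{Step 2: entropy.} By \eqref{eq:noise} and Young's inequality, $2|\langle\xi,f_m\rangle_{(n)}|\le\lambda K(m)/2+\OP(\lambda)$, uniformly in $m$. Compare $\hat m^s$ with $m_\varrho$ for $\varrho=\min(1,\sqrt\kappa)$:
\[
\|\hat f^s-f^s\|_{(n)}^2+\lambda K(\hat m^s)\le\|f_\varrho-f^s\|_{(n)}^2+\lambda K(m_\varrho)+2\langle\xi,\hat f^s-f_\varrho\rangle_{(n)} .
\]
Using \eqref{eq:caps} and $\lambda\le\lambda\eps d=\kappa$, we get
\begin{equation}\label{eq:basic}
\|\hat f^s-f^s\|_{(n)}^2+\tfrac12\lambda K(\hat m^s)=\OP(\kappa L).
\end{equation}
In particular $K(\hat m^s)=\OP(\eps dL)$.

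\emph{Step 3: accuracy.} Now let $\kappa\to0$ and $L=d^{o(1)}$. Since $L\to\infty$, we have $K(\hat m^s)\le\eps dL^2$ with high probability. Apply Lemma~\ref{lem:iso} to $\mathcal H=\{f_m-f^s:K(m)\le\eps dL^2\}$ with $\delta=1/L$. By \eqref{eq:budget} and Lemma~\ref{lem:nonlinear} with $\eta=\eps L^2$, we can take $V=CL^2$. Since $\eps^{-1/q}\le d^{1/(pq)}\le d^{1/4}$, \eqref{eq:rad} and \eqref{eq:budget} give
\[
\mathfrak R\le Cd^{1/4}L^2\sqrt{d/n}\le CL^2d^{-1/4}.
\]
The failure probability in Lemma~\ref{lem:iso} thus tends to zero. Since $\kappa\asymp e^{-L}$, \eqref{eq:basic} gives $\|\hat f^s-f^s\|_{(n)}\le\delta/2$ with high probability. Hence $\|\hat f^s-f^s\|_2\le1/L$.

\emph{Step 4: overlap.} The upper bound follows from Lemma~\ref{lem:cov} with $P=P_U$. For the lower bound, let
\[
G(w)=\E[\Pi f^s(x)\,\varphi(w\cdot x)]=\sum_lb_l^s\sum_{j\ge2}\varphi_j^2(u_l\cdot w)^j .
\]
Then $|G(w)|^q\le C|P_Uw|^2$. Let $A^s$ be the readout of $\hat m^s$. By Step 3, H\"older's inequality and \eqref{eq:budget},
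\[
c\le\E[\hat f^s(x)\,\Pi f^s(x)]=\int A^sG\,\rd\hat\mu\le CL^{2/p}\eps^{-1/q}\Big(\int|P_Uw|^2\rd\hat\mu\Big)^{1/q}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $M\ge1$ and put $\eta=M\eps L\ge d^{-1/p_t}$. We have $n_t\eta^{2/q_t}\le M^2n_tL^2/N_*\to0$. This implies $\eta\to0$ and $n_te^{-1/(32\eta)}\to0$. Moreover, for large $d$,
\[
n_t\le N_*\le d^{2/(p_sq_t)}\le d^{2/(p_sq_s)}\le\sqrt d .
\]
Condition on the source sample. On the event $\KL(\hat\mu\|\tau)\le\eta d$, Theorem~\ref{thm:general} applies. Since $|\mathbf y|=\OP(\sqrt{n_t})$, on this event we obtain
\[
\sup_{\lambda_t>0}\|\Pi\hat f^t_{\lambda_t}\|_2^2=\OP(n_t\eta^{2/q_t})=o_{\mathbb P}(1).
\]
By Proposition~\ref{prop:source}, the probability of the event can be made arbitrarily close to one by increasing $M$. Finally, $\|\hat f^t_{\lambda_t}-f^t\|_2\ge\|\Pi f^t\|_2-\|\Pi\hat f^t_{\lambda_t}\|_2$.
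\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on a source sample for which $K(\hat m^s)\le\eps dL^2$ and the displayed conclusions of Proposition~\ref{prop:source} hold. By \eqref{eq:budget}, the source readout satisfies $\|A^s\|_{L^{p_s}(\hat\mu)}\le CL^{2/p_s}\eps^{-1/q_s}$. Put $B=N_*^{1/2}L^2=\eps^{-1/q_t}L^2\ge1$.

\emph{Step 1: the frozen layer represents the target.} We find $A^t$ such that
\begin{equation}\label{eq:At}
\|A^t\|_{L^{p_t}(\hat\mu)}\le CB,\qquad\|F[A^t\hat\mu]-f^t\|_2\le C/L .
\end{equation}
In case (b), take the corresponding multiple of $A^s$.

In case (a), let $u_1^*,\dots,u_k^*$ be the basis of the range of $P_U$ with $u_i^*\cdot u_l=\mathbf 1_{i=l}$. Define
\[
W=\sum_l\frac{b_l^t}{b_l^s}\,u_l^*u_l^{*\top},\qquad\chi(w)=w^\top Ww,\qquad A^t=\chi A^s .
\]
Then $\chi(u_l)=b_l^t/b_l^s$, $\|W\|_F\le C$ and $|\chi(w)|\le C|P_Uw|^2$. Define $\ell\in(1,\infty]$ by $1/\ell=1/p_t-1/p_s$. The overlap bound of Proposition~\ref{prop:source} gives $\|\chi\|_{L^\ell(\hat\mu)}\le C(\eps L^2)^{1/\ell}$. By H\"older's inequality,
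\[
\|A^t\|_{L^{p_t}(\hat\mu)}\le C\eps^{-1/q_s+1/\ell}L^{2/p_t}=C\eps^{-1/q_t}L^{2/p_t}\le CB .
\]
Now let $\zeta=A^s\hat\mu-\sum_lb^s_l\delta_{u_l}$. Then $F[\zeta]=\hat f^s-f^s$ and $F[\chi\zeta]=F[A^t\hat\mu]-f^t$. The tensor $\int w^{\otimes j}\chi\,\rd\zeta$ is the contraction of $\int w^{\otimes(j+2)}\rd\zeta$ with $W$. By \eqref{eq:hermite} and Assumption~\ref{ass:hermite},
\[
\|F[\chi\zeta]\|_2^2\le C_\varphi^2\|W\|_F^2\sum_{j\ge0}\varphi_{j+2}^2\Big\|\int w^{\otimes(j+2)}\rd\zeta\Big\|_F^2\le C\|F[\zeta]\|_2^2\le C/L^2 .
\]
This proves \eqref{eq:At}.

\emph{Step 2: empirical error.} Write $p=p_t$, $q=q_t$ and $n=n_t$, and take $C_0\ge6$, so that $n\ge B^2L^2$. For each $w$, $\Xi(w)$ is an average of i.i.d.\ centered variables whose moments are finite and do not depend on $w$ or $d$. The Marcinkiewicz--Zygmund inequality and Fubini's theorem give
\begin{equation}\label{eq:mz}
\E\|\Xi\|_{L^q(\hat\mu)}\le C/\sqrt n .
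\end{equation}
The same bound holds with Rademacher variables in place of the $\xi_i$.

Let $\hat m$ minimize \eqref{eq:ft}, with readout $\hat A$ and output $\hat f$. Put $Z=(1+\KL(\hat m\|\pi_t\otimes\hat\mu))/B^p$. By Lemma~\ref{lem:readout}(i), $\|\hat A\|_{L^p(\hat\mu)}\le CBZ^{1/p}$. Compare $\hat m$ with the network that Lemma~\ref{lem:readout}(ii) assigns to $A^t$. Since $\lambda_t=1/(LB^p)$,
\begin{align*}
\|\hat f-f^t\|_{(n)}^2+\frac ZL&\le\|F[A^t\hat\mu]-f^t\|_{(n)}^2+\frac CL+2\|\Xi\|_{L^q(\hat\mu)}\|\hat A-A^t\|_{L^p(\hat\mu)}\\
&\le\OP(1/L)\,(1+Z^{1/p}),
\end{align*}
by \eqref{eq:At}, \eqref{eq:mz} and Markov's inequality. As $p>1$, it follows that $Z=\OP(1)$ and $\|\hat f-f^t\|_{(n)}=\OP(L^{-1/2})$.

\emph{Step 3: population error.} With high probability, $\hat f-f^t$ belongs to
\[
\mathcal H=\{F[A\hat\mu]-f^t:\|A\|_{L^p(\hat\mu)}\le BL\}.
\]
Lemma~\ref{lem:nonlinear} applies with $\eta=\eps L^2\ge d^{-1/p_s}\ge d^{-1/p}$. It gives $\|\Pi h\|_r\le CL^5$ for $h\in\mathcal H$. H\"older's inequality and \eqref{eq:mz} give $\mathfrak R\le CBL/\sqrt n\le CL^{3-C_0/2}$. Apply Lemma~\ref{lem:iso} with $\delta=L^{-1/4}$. Its failure probability is at most $CL^{6C_r+3-C_0/2}$, which tends to zero if $C_0>12C_r+6$. By Step 2, $\|\hat f-f^t\|_{(n)}\le\delta/2$ with high probability. Hence $\|\hat f-f^t\|_2\le L^{-1/4}\to0$ with high probability.
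\end{proof}

\section{Proofs and details from Section~\ref{sec:app}}\label{app:app}

\begin{proof}[Proof of Lemma~\ref{lem:act}]
Let $\mathrm{He}_j=\sqrt{j!}\,H_j$ and $g\sim N(0,1)$. Integration by parts gives
\[
\E[|g|\,\mathrm{He}_j(g)]=\sqrt{2/\pi}\,\mathrm{He}_{j-2}(0)\quad(j\ge2),\qquad
\E[\operatorname{sign}(g)\mathrm{He}_j(g)]=\sqrt{2/\pi}\,\mathrm{He}_{j-1}(0)\quad(j\ge1).
\]
Also $\E|g|=\sqrt{2/\pi}$ and $\mathrm{He}_{j+1}(0)=-j\,\mathrm{He}_{j-1}(0)$. For $\varphi=|\cdot|$, the odd coefficients vanish, and for even $j$,
\[
\frac{\varphi_{j+2}^2}{\varphi_j^2}=\frac{(j-1)^2}{(j+1)(j+2)}\ge\frac1{12}.
\]
Similarly, the Hermite coefficients $s_j$ of the sign function vanish for even $j$. For odd $j$ they satisfy $s_{j+2}^2/s_j^2=j^2/((j+1)(j+2))\ge1/6$.

Both $\operatorname{erf}$ and $\tanh$ have the form $\varphi(t)=\E\operatorname{sign}(t+Tg)$ with $T>0$ independent of $g$. For $\operatorname{erf}$, take $T=1/\sqrt2$. For $\tanh$, this is the fact that the logistic law is a scale mixture of centered Gaussians \citep{andrews}. Put $Y=(1+T^2)^{-1/2}$. Then $\varphi_j=s_j\E Y^j$, and $\E Y^{j+2}\ge\E Y^2\,\E Y^j$ by Chebyshev's association inequality. Hence Assumption~\ref{ass:hermite} holds with $C_\varphi=\sqrt6/\E Y^2$.
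\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Assumption~\ref{ass:source} holds. We have $\kappa\le d^{1/q-3/2}\to0$, $L\asymp\log d$ and $N_*=d^{2/(pq)}=d^{2(p-1)/p^2}$. Part (i) follows from Theorem~\ref{thm:lower}. Part (ii) follows from Theorem~\ref{thm:upper}(a) and Lemma~\ref{lem:act}. For the last statement, use Theorem~\ref{thm:upper}(b) in place of (a).
\end{proof}

\end{document}
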